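\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\cM}{\mathscr{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dbn}{\mathsf{DBN}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Gaussian Mixtures and Deep Belief Networks Beat the Parameter-Counting Rate in Dimensions Three and Higher}
\author{Claude}
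\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We prove that, in dimension $d\geq3$, mixtures of $N$ Gaussians with individual covariance matrices approximate $s$-smooth densities with error $O\big((N\log N/\log\log N)^{-s/d}\big)$. This is faster than the rate $N^{-s/d}$ suggested by counting parameters. The bound holds in every $L^q$-norm and for the square root of the Kullback-Leibler divergence, uniformly over compactly supported targets that are flat at their zeros. It is optimal up to the iterated logarithm, even among all parental densities. The gain of a full logarithm is impossible for Gaussians in dimensions one and two, and for diagonal covariances in any dimension. The results carry over, with $N\asymp2^m$, to deep belief networks with hidden layers of sizes $m$ and $m+1$ and state-dependent covariances.
\end{abstract}

\section{Introduction}

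A deep belief network (DBN, \cite{HOT06}) with real-valued visible units draws a binary hidden state and then a sample from a shifted and rescaled copy of a \emph{parental density} $\varphi$. Its visible law is therefore a finite mixture. Sieber and Gehringer \cite{SG22}, following \cite{KFGI13}, used this observation to study how the approximation error decays with the number of hidden units. Their work raises two questions: what is the true rate, and can another parental density do better than the Gaussian?

For a target with $s$ derivatives on $\R^d$, the natural guess for a mixture with $N$ components is $N^{-s/d}$. This is the rate of splines and wavelets, and no method that selects $O(N)$ parameters continuously can improve on it over a H\"older ball \cite{DHM89}. We show that the guess is wrong for the ordinary Gaussian mixture model. In dimension at least three there are polynomially more thin needles than there are small balls of the same width. The choice of a needle-shaped component thus carries about $\log N$ bits, and almost all of this order can be put to use for every target.

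\paragraph{Contributions.} We allow each component, or each hidden state, to have its own scale matrix. On a class of compactly supported $s$-smooth densities we prove the following.
\begin{itemize}
\item For $d\geq3$ and every $s>0$, Gaussian mixtures attain the rate $(N\log N/\log\log N)^{-s/d}$ in $L^q$ for all $q\in[1,\infty]$, and its square in Kullback-Leibler divergence.
\item No parental density attains a better rate than $(N\log N)^{-s/d}$. This determines the exact power of $\log N$ and shows that the Gaussian is optimal up to a power of $\log\log N$.
\item If $d\leq2$, or if the covariances are diagonal, Gaussian mixtures cannot beat $(N\log\log N)^{-s/d}$. Both hypotheses of the first result are therefore needed.
\item A DBN with hidden layers of sizes $m$ and $m+1$ reproduces every mixture of $c2^m$ components with exponentially small error. All three results thus apply to these networks.
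\end{itemize}

\paragraph{Related works.} The bounds in \cite{SG22} and the location-scale rates in \cite{NNWG25} rest on approximation in convex hulls. For smooth densities, the Gaussian constructions of \cite{KRV10,STG13} give $N^{-s/d}$ up to a logarithmic \emph{loss}. Hangelbroek and Ron \cite{HR10} obtained $N^{-s/d}$ with signed weights and isotropic Gaussians of variable width. Anisotropic Gaussians were used in \cite{EHR19} to emulate curvelets in the plane. For targets that are themselves Gaussian location mixtures, see \cite{MWY24}.

Lower bounds of order $(N\log N)^{-s/d}$ are known for several shallow models \cite{MM00,Mai05}, while the corresponding upper bounds stop at $N^{-s/d}$; see \cite{MSX24} for a discussion of this gap. Deep ReLU networks pass the parameter-counting rate by extracting bits from their weights \cite{Yar18}, but that mechanism relies on composition. We know of no earlier proof that a plain sum of Gaussians passes it.

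Our main tool is a Wasserstein central limit theorem with fewer summands than dimensions. Its proof adapts the method of Zhai \cite{Zha18}, which applies Talagrand's inequality to one summand at a time. The geometric weights, and the principle that a selected atom carries logarithmically many bits, come from sparse regression codes \cite{VST14}. There the dictionary consists of independent Gaussian vectors. Here it is prescribed by the geometry, the target is arbitrary, and the weights must be positive. The lower bounds use counting arguments in the tradition of \cite{War68,KT94,MM00}.

\section{Deep Belief Networks}

A binary restricted Boltzmann machine (RBM) with layers of sizes $m$ and $n$ is a probability measure
\[
\pi(h_1,h_2)\propto\exp\big(\ip{h_1,Wh_2}+\ip{b_1,h_1}+\ip{b_2,h_2}\big),\qquad h_1\in\{0,1\}^m,\ h_2\in\{0,1\}^n,
\]
with real weights and biases. We write $\pi(h_1)$ for its first marginal.

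Call a list $(x\varrho^i)_{0\leq i<2^l}$ with $x,\varrho>0$ a \emph{progression} of length $2^l$. We need the following special case of a result of Mont\'ufar, Rauh and Ay \cite{MRA11}, which extends \cite{LRB08}.

\begin{proposition}\label{prop:rbm}
Take at most $m+1$ progressions of total length at most $2^m$. Their entries can be assigned to distinct points of $\{0,1\}^m$ so that the resulting measure, once normalized, is a limit of marginals of RBMs with layers of sizes $m$ and $m+1$.
\end{proposition}
\begin{proof}
By Kraft's inequality the progressions fit on disjoint subcubes. Enumerate each subcube in binary, so that the weight on the $j$th one is $e^{a_j(h)}$ with $a_j$ affine. The Hamming distance $d_j(h)$ to that subcube is affine too. Hence $e^{-t}\prod_j\big(1+e^{a_j(h)+t-t^2d_j(h)}\big)$ is an unnormalized RBM marginal, and it converges to the desired measure as $t\to\infty$.
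\end{proof}

For a probability density $\varphi$ on $\R^d$, a vector $\mu$ and an invertible matrix $S$, put $\varphi_{\mu,S}(x)=|\det S|^{-1}\varphi(S^{-1}(x-\mu))$. Let $\cM_N(\varphi)$ be the set of convex combinations of $N$ such densities. Let $\dbn_\varphi(d,m,n)\subset\cM_{2^m}(\varphi)$ be the set of visible densities
\[
p=\sum_{h\in\{0,1\}^m}\pi(h)\,\varphi_{\mu_h,S_h},
\]
where $\pi$ is an RBM with layers of sizes $m$ and $n$. As in \cite{SG22}, the conditional density is chosen freely for each hidden state. The model of \cite{SG22} is the special case $S_h=\sigma I$. State-dependent covariances are used, in a parametrized form, in mean-covariance RBMs \cite{RH10}.

\begin{example}
Let $\gamma$ be the standard Gaussian density. Then $\cM_N(\gamma)$ is the usual Gaussian mixture model. We write $\cM_N^{\mathrm{diag}}(\gamma)$ for the submodel with diagonal covariances, in which the visible units are conditionally independent.
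\end{example}

\section{Main Results}

Let $Q=[0,1]^d$ and $s>0$. The norm $\|\cdot\|_{C^s}$ controls all derivatives up to order $j=\lceil s\rceil-1$ on $\R^d$, together with the $(s-j)$-H\"older constants of those of order $j$. Fix an integer $r\geq4\lceil s\rceil$ and $B>0$. Our targets are
\[
\cF=\Big\{f=u^r:\ u\geq0,\ \operatorname{supp}u\subset Q,\ \|u\|_{C^s}\leq B,\ \textstyle\int f=1\Big\}.
\]
Where $f$ is bounded away from zero this is ordinary $C^s$-smoothness. The power $r$ makes $f$ flat at its zeros. Bounds on the derivatives of $f$ in terms of $f$ play a similar role in \cite{KRV10,STG13}. In this section $c,C>0$ depend only on $d,s,r,B$.

\begin{theorem}\label{thm:upper}
Let $d\geq3$. For every $f\in\cF$ and $N\geq3$ there is a $p\in\cM_N(\gamma)$ such that, for all $q\in[1,\infty]$,
\[
\|f-p\|_{L^q}+\sqrt{\KL(f\|p)}\leq C\left(\frac{\log\log N}{N\log N}\right)^{s/d}.
\]
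\end{theorem}

\begin{theorem}\label{thm:lower}
Let $d\geq1$ and $N\geq3$, and let $B\geq B_0(d,s,r)$ be sufficiently large.
\begin{enumerate}
\item[(i)] For every probability density $\varphi$,
\[
\sup_{f\in\cF}\ \inf_{p\in\cM_N(\varphi)}\|f-p\|_{L^1}\geq c\,(N\log N)^{-s/d}.
\]
\item[(ii)] If $\cM=\cM_N^{\mathrm{diag}}(\gamma)$, or if $d\leq2$ and $\cM=\cM_N(\gamma)$, then
\[
\sup_{f\in\cF}\ \inf_{p\in\cM}\|f-p\|_{L^1}\geq c\,(N\log\log N)^{-s/d}.
\]
\end{enumerate}
\end{theorem}

Since $f$ vanishes off $Q$, we have $\|f-p\|_{L^1}=2\int_Q(f-p)_+\leq2\|f-p\|_{L^q}$. Together with Pinsker's inequality, this extends Theorem~\ref{thm:lower} to every $L^q$-norm and to $\sqrt{\KL}$.

\begin{corollary}\label{cor:dbn}
Let $d\geq3$, $m\geq2$ and $B\geq B_0$. Let $\mathcal E_m(\varphi)$ be the worst-case error over $\cF$ of best approximation from $\dbn_\varphi(d,m,m+1)$, measured in any $L^q$-norm or in $\sqrt{\KL}$. Then
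\[
c\,(m2^m)^{-s/d}\leq\inf_\varphi\mathcal E_m(\varphi)\leq\mathcal E_m(\gamma)\leq C\,(m2^m/\log m)^{-s/d}.
\]
Gaussian networks with diagonal covariances have worst-case error at least $c(2^m\log m)^{-s/d}$.
\end{corollary}

With signed weights, no flatness assumption is needed.

\begin{corollary}\label{cor:signed}
Let $d\geq3$, $N\geq3$ and $\|g\|_{C^s}\leq1$. Some real linear combination of $N$ Gaussian densities approximates $g$ uniformly on $Q$ with error at most $C(N\log N/\log\log N)^{-s/d}$.
\end{corollary}

\begin{remark}
A restriction on the targets is unavoidable. Theorem 3.1 of \cite{SG22} states, for $1<q<\infty$, a bound that does not depend on $f$. However, the model is invariant under dilations, so replacing $f$ by $t^df(t\,\cdot)$ multiplies the best error by $t^{d(1-1/q)}$. That error is positive for some $f$ by Theorem~\ref{thm:lower}, so no such bound can hold. The argument in \cite{SG22} loses the factor $\sigma^{-d(1-1/q)}$ in $\|\varphi_{\mu,\sigma I}\|_{L^q}$. We do not use that bound.
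\end{remark}

\section{Proofs}

We write $\psi_\sigma=\sigma^{-d}\psi(\cdot/\sigma)$, denote convolution by $\star$, and set $\hat\nu(\xi)=\int e^{-i\ip{\xi,x}}\nu(dx)$. A \emph{Gaussian sum of length $n$} is a nonnegative combination of at most $n$ Gaussian probability measures. These may be degenerate, and in particular may be point masses. Constants may change from line to line and may depend on the fixed parameters of the statement being proved.

\subsection{Approximation of Finite Mixtures}

An RBM has only $O(m^2)$ parameters. Nevertheless, by sending several hidden states to the same component, we can prescribe exponentially many mixture weights.

\begin{lemma}\label{lem:weights}
For every $A>0$ there is a $c>0$ with the following property. If $1\leq N\leq c2^m$ and $(a_1,\dots,a_N)$ is a probability vector, then there are an RBM $\pi$ with layers of sizes $m$ and $m+1$ and a map $\iota:\{0,1\}^m\to\{1,\dots,N\}$ such that $\sum_i|a_i-\pi(\iota^{-1}(i))|\leq2^{-Am}$.
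\end{lemma}
\begin{proof}
By decreasing $c$ we may assume that $m$ is large. We view the $a_i$ as capacities of bins and pack entries of progressions into them. Let $R$ be a power of two and $n\geq2$ an integer.

\emph{Comparable bins.} Suppose that $b\geq n^3$ bins have capacities within a factor $R$ of each other. We claim that two progressions of total length at most $80Rb$ can be packed so that at most a fraction $1/n$ of the capacity remains free.

Let $E\in[8b,16b)$ be a power of two. Take the \emph{graded} items $x2^{i/E}$, $0\leq i<E$, and $4RE$ \emph{fillers} of size $x$. Choose $x$ so that the total capacity exceeds the total size by $2xE/n$, and rescale to $x=1$. Each bin then has capacity at least $4E/b$. Round the capacities down to multiples of $1/n$, and replace each graded size $y$ by $(\lfloor ny\rfloor+1)/n$. Each size $1+j/n$, $1\leq j\leq n$, now occurs at least $E/(2n)-1\geq2b/n$ times.

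Put $G=\lfloor b/n\rfloor-n$. Reserve $2G$ graded items of each size and spread the others evenly over the bins. Sort the bins by the fractional part of their free capacity, and form $G$ groups of $n$ bins with a common fractional part. In a group with fractional part $l/n$, give the $j$th bin reserved items of sizes $1+j/n$ and $1+j'/n$, where $j+j'\equiv l\pmod n$. This uses all reserved items. No bin overflows, because $2(E/b+3)\leq4E/b-1$.

All but at most $2n^2$ bins now have integer free capacity. The total loss from rounding and from fractional parts is at most $(b+E)/n+2n^2\leq2E/n$, so all fillers fit. This proves the claim. If $b<n^3$, we first cut each bin into $\lceil n^3/b\rceil$ equal parts. In either case the total length is at most $80R(b+n^3)$.

\emph{General bins.} Set $I=\lceil4A\rceil+4$, $R=2^{8I}$ and $n=\lceil2^{1+m/4}\rceil$. Ignore the bins that hold at most a fraction $1/(nN)$ of the free capacity. The others fall into at most $\lceil\log_R(nN)\rceil\leq m/(4I)+1$ classes of comparable bins. Applying the claim to each class leaves at most a fraction $2/n\leq2^{-m/4}$ of the free capacity. After $I$ such rounds, at most $2^{-Am-m}$ remains. We have used at most $m/2+2I\leq m$ progressions, of total length at most $80RI(N+mn^3)\leq2^m$ if $c$ is small. Normalizing at most doubles the error, and Proposition~\ref{prop:rbm} completes the proof.
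\end{proof}

\subsection{Cancellation of Random Sums}

The next lemma shows that the fluctuations of two random sums can be made to cancel, even when there are fewer summands than dimensions. Let $W_2$ be the quadratic Wasserstein distance. Talagrand's inequality \cite{Tal96} states that $W_2(Y,G)^2\leq2\KL(Y\|G)$ for a standard Gaussian vector $G$ and any random vector $Y$ in the same space.

\begin{lemma}\label{lem:cancel}
For every $\Theta\geq1$ there are $c_0,C>0$ such that the following holds. Let $2\leq R\leq M$, let $X$ be a centered random vector in $\R^M$, and let $X'$ be an independent copy. Suppose that
\[
\Theta^{-1}I\preceq\Cov X\preceq\Theta I,\qquad|X|^2\leq\Theta M,\qquad\E\ip{X,X'}^4\leq\Theta M^3/R.
\]
Put $t=c_0(\log R)/M$ and $\alpha_j=\sqrt t\,(1-t)^{(j-1)/2}$. Then, for every $J$, two i.i.d.\ samples $(X_j)_{j\leq J}$ and $(\tilde X_j)_{j\leq J}$ of $X$ can be coupled so that
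\[
\E\Big|\sum_{j=1}^J\alpha_j(X_j+\tilde X_j)\Big|^2\leq CM\big(e^{-Jt}+R^{-1/4}\big).
\]
\end{lemma}
\begin{proof}
We have $\E\ip{X,X'}^4=|\E X^{\otimes4}|^2$, so a linear map $S$ increases this quantity by a factor of at most $\|S\|^8$. After changing $\Theta$ we may therefore assume $\Cov X=I$. Then $\E\ip{X,X'}^2=M$, and Cauchy-Schwarz gives $\E|\ip{X,X'}|^3\leq CM^2R^{-1/2}$. We will take $c_0\leq1/4$, so $t\leq1/2$.

Let $G$ be standard Gaussian and independent of $X$. A Gaussian integration (Mehler's formula) shows that the $\chi^2$-divergence of $\sqrt{1-t}\,G+\sqrt t\,X$ from $G$ equals $\E e^{U_1+U_2}-1$, where
\[
U_1=\frac{t\ip{X,X'}}{1-t^2},\qquad U_2=-\frac M2\log(1-t^2)-\frac{t^2(|X|^2+|X'|^2)}{2(1-t^2)}.
\]
Since $X$ is centered, $\E U_1=\E U_1U_2=0$. Moreover,
\[
\E U_2=-\tfrac12t^2M+O(t^4M),\qquad\E U_1^2=t^2M+O(t^4M),\qquad|U_2|\leq Ct^2M,
\]
and $|U_1+U_2|\leq C_1tM$ with $C_1$ depending only on $\Theta$. Expand the exponential to second order. The terms of order $t^2M$ cancel, leaving
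\[
\chi^2\leq Ct^4M^2+Ce^{C_1tM}\big(t^3M^2R^{-1/2}+t^6M^3\big)\leq Ct^2M\,e^{(C_1+1)tM}R^{-1/2}.
\]
The last step uses $R\leq M$ and $(tM)^i\leq Ce^{tM}$ for $i\leq4$. Choose $c_0=1/(4C_1+4)$. As $\KL\leq\chi^2$, Talagrand's inequality yields
\[
W_2\big(\sqrt{1-t}\,G+\sqrt t\,X,\ G\big)\leq Ct\sqrt M\,R^{-1/8}.
\]

Let $Y_J=\sum_{j\leq J}\alpha_jX_j$. Then $Y_{J+1}$ has the law of $\sqrt{1-t}\,Y_J+\sqrt t\,X$ with $X$ independent of $Y_J$. By the triangle inequality,
\[
W_2(Y_{J+1},G)\leq\sqrt{1-t}\;W_2(Y_J,G)+Ct\sqrt M\,R^{-1/8}.
\]
Starting from $Y_0=0$, we obtain $W_2(Y_J,G)\leq\sqrt M(e^{-Jt/2}+CR^{-1/8})$. Since $G$ is symmetric, $W_2(Y_J,-Y_J)\leq2W_2(Y_J,G)$. This couples two copies of $Y_J$ so that their sum satisfies the asserted bound. Finally, draw each sample from its conditional law given its weighted sum.
\end{proof}

\subsection{Approximation by Needles}

Throughout this subsection $d\geq3$. Put $D=[-\pi,\pi)^d$ and let $0<\ell\leq1$. For $\mu\in D$ and a unit vector $\theta$, the \emph{needle} $\lambda_{\mu,\theta}$ is the Gaussian measure with mean $\mu$ and covariance $\ell^2\theta\theta^\top$. Thus
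\[
\hat\lambda_{\mu,\theta}(\xi)=e^{-i\ip{\xi,\mu}}e^{-\ell^2\ip{\xi,\theta}^2/2}.
\]
Let $\mu$ and $\theta$ be independent and uniform. The density of a coordinate of $\theta$ is bounded, and is bounded below near zero. Therefore
\begin{equation}\label{eq:w}
w(\xi):=\E|\hat\lambda_{\mu,\theta}(\xi)|^2\asymp(1+\ell|\xi|)^{-1}.
\end{equation}
Let $V_k$ be the space of complex families $(z_\xi)$, indexed by $\xi\in\Z^d$ with $0<|\xi|\leq k$, such that $z_{-\xi}=\overline{z_\xi}$. With $\ip{z,z'}=\sum z_\xi\overline{z'_\xi}$ it is a real Euclidean space of dimension $\asymp k^d$. Define $v^k=v^k(\mu,\theta)\in V_k$ by $v^k_\xi=\hat\lambda_{\mu,\theta}(\xi)/\sqrt{w(\xi)}$.

\begin{lemma}\label{lem:needle}
Let $T=\ell k\geq1$. The vector $v=v^k$ is centered and has identity covariance. Moreover, $|v|^2\leq Ck^d$ for all $(\mu,\theta)$, and $\E\ip{v,v'}^4\leq Ck^{3d}/T$ for an independent copy $v'$.
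\end{lemma}
\begin{proof}
Integration in $\mu$ gives $\E v_\xi=0$ and $\E v_\xi\overline{v_{\xi'}}=\delta_{\xi\xi'}$. Fix directions $\theta,\theta'$ at angle $\vartheta$ and set
\[
H=k^{-2}I+\tfrac12\ell^2(\theta\theta^\top+\theta'\theta'^\top),\qquad\text{so that}\quad\det H=k^{-2d}\big(1+T^2+\tfrac14T^4\sin^2\vartheta\big).
\]
By \eqref{eq:w}, $|v_\xi v'_\xi|\leq CTe^{-\ip{\xi,H\xi}}$ for $|\xi|\leq k$. Since $H\preceq2I$, comparison with an integral gives $\sum_{\xi\in\Z^d}e^{-\ip{\xi,H\xi}}\leq C(\det H)^{-1/2}$. Hence
\[
|\ip{v,v'}|\leq\sum_\xi|v_\xi v'_\xi|\leq\frac{Ck^d}{1+T\sin\vartheta},\qquad
\E_{\mu,\mu'}\ip{v,v'}^2=\sum_\xi|v_\xi v'_\xi|^2\leq\frac{CTk^d}{1+T\sin\vartheta}.
\]
Taking $v'=v$ in the first estimate bounds $|v|^2$. For independent directions, $\vartheta$ has density $C\sin^{d-2}\vartheta\leq C\sin\vartheta$. This is the essential use of $d\geq3$. It follows that
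\[
\E\ip{v,v'}^4\leq CTk^{3d}\int_0^\pi\frac{\sin\vartheta\,d\vartheta}{(1+T\sin\vartheta)^3}\leq\frac{Ck^{3d}}T.\qedhere
\]
\end{proof}

We can now resolve an arbitrary bounded function at scale $\sigma$ with $o(\sigma^{-d})$ needles, very few of which have a negative weight. Fix a Lipschitz function $\chi:\R^d\to[0,1]$ that equals one on $Q$ and vanishes off $[-1,2]^d$.

\begin{proposition}\label{prop:core}
Let $A\geq1$, let $\sigma>0$ be sufficiently small in terms of $d$ and $A$, and put $L=\log(1/\sigma)$. For every measurable $g$ with $|g|\leq\mathbf1_Q$ there are $\beta\in\R$ and Gaussian sums $\nu^+$ and $\nu^-$, of respective lengths
\[
C\sigma^{-d}(\log L)^{1+d/2}/L\qquad\text{and}\qquad\sigma^{-d}L^{-A},
\]
such that
\[
\big\|(g+\beta\chi-\nu^++\nu^-)\star\gamma_\sigma\big\|_{L^1}\leq L^{-A}.
\]
All their components have mean in $D$ and covariance $\preceq I$, and $|\beta|+\nu^+(\R^d)+\nu^-(\R^d)\leq\sigma^{-1/2}$.
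\end{proposition}
\begin{proof}
Set $\Lambda=4A+2d+2$ and
\[
k=\frac{\sqrt{2\Lambda\log L}}\sigma,\qquad k_1=\frac L\sigma,\qquad\ell=k^{-1/2},\qquad T=\ell k=k^{1/2},\qquad b=\sqrt T\,L^{A+d}.
\]
Write $v=v^{k_1}$ and $M=\dim V_k$. Define $z\in V_{k_1}$ by $z_\xi=\hat g(\xi)/\sqrt{w(\xi)}$. Parseval's identity and \eqref{eq:w} give $|z|^2\leq CTL$. Lemma~\ref{lem:needle} gives $|v|^2\leq M_1:=Ck_1^d$.

\emph{Step 1: removing large correlations.} We use matching pursuit \cite{MZ93}. Start from $z'=z$. As long as some $(\mu,\theta)$ satisfies $\pm\ip{z',v(\mu,\theta)}>b$, replace $z'$ by $z'\mp(b/M_1)v(\mu,\theta)$. Each step lowers $|z'|^2$ by at least $b^2/M_1$. The process thus stops after at most $M_1|z|^2/b^2\leq\sigma^{-d}L^{-A}$ steps. It produces a signed combination $\nu_0$ of that many needles, whose coefficients have absolute sum at most $|z|^2/b\leq b$, with
\[
\hat\nu_0(\xi)=\hat g(\xi)-\sqrt{w(\xi)}\,z'_\xi\quad(0<|\xi|\leq k_1),\qquad\sup_{\mu,\theta}|\ip{z',v(\mu,\theta)}|\leq b.
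\]

\emph{Step 2: tilting.} Put $y=z'/(2b)$. The function $1+\ip{y,v(\mu,\theta)}$ has mean one and takes values in $[\frac12,\frac32]$. Also $|y|^2=\E\ip{y,v}^2\leq\frac14$. From now on, draw $(\mu,\theta)$ with this density relative to the uniform law. Then $v$ has mean $y$, its covariance lies between $\frac14I$ and $\frac32I$, and $\E|v_\xi|^2\leq\frac32$.

Let $X$ be the projection of $v-y$ onto $V_k$. We have $|X|^2\leq CM$ and $|\ip{X,X'}|\leq|\ip{v^k,(v^k)'}|+C\sqrt M$. Lemma~\ref{lem:needle} and the bound on the density give $\E\ip{X,X'}^4\leq CM^3/T$. Hence Lemma~\ref{lem:cancel} applies with $R=T$ and $t\asymp L/M$. Take
\[
J=\lceil2\Lambda t^{-1}\log L\rceil\leq C\sigma^{-d}(\log L)^{1+d/2}/L.
\]
Drawing $(\mu,\theta)$ conditionally on each $X_j$ and $\tilde X_j$, we obtain two coupled i.i.d.\ samples of needles $(\lambda_j)$ and $(\tilde\lambda_j)$, with vectors $(v_j)$ and $(\tilde v_j)$. Since $\sum\alpha_j^2\leq1$, the vector $\Delta=\sum_j\alpha_j(v_j+\tilde v_j-2y)$ satisfies
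\begin{equation}\label{eq:Delta}
\E|\Delta_\xi|^2\leq6\quad(0<|\xi|\leq k_1),\qquad\sum_{0<|\xi|\leq k}\E|\Delta_\xi|^2\leq CML^{-2\Lambda}.
\end{equation}
Let $\bar\alpha=\sum_{j\leq J}\alpha_j$, so that $\bar\alpha\geq\frac12t^{-1/2}$, and define
\[
\nu=\nu_0+\frac b{\bar\alpha}\sum_{j=1}^J\alpha_j(\lambda_j+\tilde\lambda_j).
\]
The new coefficients are positive and sum to $2b$. For $0<|\xi|\leq k_1$ we have $\hat\nu(\xi)-\hat g(\xi)=(b/\bar\alpha)\sqrt{w(\xi)}\,\Delta_\xi$.

\emph{Step 3: the error on the torus.} By \eqref{eq:w} and $d\geq3$, we have $\sum_{0<|\xi|\leq k}w(\xi)^2\leq CM/T^2$. Cauchy-Schwarz and both parts of \eqref{eq:Delta} give
\[
\sum_{0<|\xi|\leq k}w(\xi)\,\E|\Delta_\xi|^2\leq CML^{-\Lambda}/T.
\]
For the intermediate frequencies,
\[
\sum_{k<|\xi|\leq k_1}e^{-\sigma^2|\xi|^2}w(\xi)\,\E|\Delta_\xi|^2\leq CT^{-1}\sigma^{-d}e^{-\sigma^2k^2/2}\leq CML^{-\Lambda}/T.
\]
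For $|\xi|>k_1$ we use $|\hat\nu-\hat g|\leq4b$ and $\sum_{|\xi|>k_1}e^{-\sigma^2|\xi|^2}\leq C\sigma^{-d}e^{-L^2/2}$. As $(b/\bar\alpha)^2\leq CTL^{2A+2d+1}/M$, some realization of $\nu$ satisfies
\[
\sum_{\xi\in\Z^d\setminus\{0\}}e^{-\sigma^2|\xi|^2}|\hat\nu(\xi)-\hat g(\xi)|^2\leq CL^{-2A-1}.
\]
Choose $\beta$ so that $g+\beta\mathbf1_D-\nu$ has total mass zero; then $|\beta|\leq Cb$. Let $\Per$ denote periodization with respect to $2\pi\Z^d$. The Fourier transform of $\mathbf1_D$ vanishes on $\Z^d\setminus\{0\}$, so Parseval's identity gives
\begin{equation}\label{eq:torus}
\big\|\chi\Per\big[(g+\beta\mathbf1_D-\nu)\star\gamma_\sigma\big]\big\|_{L^1}\leq CL^{-A-1/2}.
\end{equation}

\emph{Step 4: returning to $\R^d$.} For every probability density $\psi$ and every $\mu\in D$,
\[
\|\chi\Per\psi-\chi(\mu)\psi\|_{L^1}\leq C\int|x-\mu|\,\psi(x)\,dx,
\]
because $\chi-\chi(\mu)$ and $\sum_{n\neq0}\chi(\cdot-2\pi n)$ are Lipschitz and vanish at $\mu$. Apply this to each $\lambda_{\mu,\theta}\star\gamma_\sigma$ occurring in \eqref{eq:torus}, and to $\gamma_\sigma(\cdot-\mu)$ integrated against $(g+\beta\mathbf1_D)\,d\mu$. Multiply the coefficient of each needle in $\nu$ by $\chi(\mu)$, and separate the terms by sign into $\nu^+-\nu^-$. The norm in the statement is then at most $CL^{-A-1/2}+Cb(\ell+\sigma)$. Since $b=k^{1/4}L^{A+d}$ and $\ell=k^{-1/2}$, this is at most $L^{-A}$ for small $\sigma$, and also $Cb\leq\sigma^{-1/2}$.
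\end{proof}

\subsection{Approximation by Convolution}

Gaussian convolutions can be discretized with very high accuracy.

\begin{lemma}\label{lem:quad}
Let $0<h\leq\sigma\leq\rho$, let $\Gamma$ be a translate of $h\Z^d$, and let $\nu$ be a finite signed measure. Then, pointwise,
\[
\Big|\nu\star\gamma_\rho\star\gamma_\sigma-h^d\sum_{z\in\Gamma}(\nu\star\gamma_\rho)(z)\,\gamma_\sigma(\cdot-z)\Big|\leq Ce^{-\sigma^2/h^2}\,|\nu|\star\gamma_\rho\star\gamma_\sigma.
\]
\end{lemma}
\begin{proof}
We have $\gamma_\rho(z-x')\gamma_\sigma(x-z)=(\gamma_\rho\star\gamma_\sigma)(x-x')\,\gamma_\tau(z-z_0)$, where $\tau^2\geq\sigma^2/2$ and $z_0$ does not depend on $z$. Poisson summation gives $h^d\sum_{z\in\Gamma}\gamma_\tau(z-z_0)=1+O(e^{-\sigma^2/h^2})$. Now integrate against $\nu(dx')$.
\end{proof}

For the rest of the upper bound, let $f=u^r\in\cF$, let $K$ be large, and put
\[
L=\log K,\qquad\eps=K^{-s},\qquad\sigma=\frac{\sqrt{\log L}}K,\qquad\rho=\frac{L^2}K,\qquad F=(u+\eps^{2/r})^r\asymp f+\eps^2.
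\]
A quantity is \emph{negligible} if it is $O(K^{-j})$ for every $j$. This and all other asymptotic statements are uniform in $x$ and $f$. Let $s'=\min(s,1)$. The function $u$ is $s'$-H\"older and $\eps^{2/r}\geq K^{-s'/2}$. Hence
\begin{equation}\label{eq:slow}
|F(x+y)-F(x)|+|f(x+y)-f(x)|=o(F(x))\qquad\text{for }|y|\leq3K^{-2/3}.
\end{equation}
In particular, convolution with $\gamma_\sigma$ or $\gamma_\rho$, or with their lattice versions of mesh at most the width, preserves bounds of the form $O(F)$ and $O(F^{1/2})$.

\begin{lemma}\label{lem:split}
Let $a=2d+2s+2$. For large $K$ there are Schwartz functions $g_0$ and $g$ with
\[
f=g_0\star\gamma_\rho\star\gamma_\rho+g\star\gamma_\sigma\star\gamma_\sigma+O(\eps F^{1/2}),\qquad g_0=f+o(F),\qquad|g|\leq\eps L^a\min(1,F^{3/4}).
\]
\end{lemma}
\begin{proof}
Let $\hat\eta$ be smooth, real, even, supported in the unit ball and equal to one near zero. Define $g_0=f\star\psi^0$ and $g=f\star\psi$, where
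\[
\hat\psi^0(\xi)=\hat\eta(\rho\xi)e^{\rho^2|\xi|^2},\qquad\hat\psi(\xi)=\big(\hat\eta(\xi/K)-\hat\eta(\rho\xi)\big)e^{\sigma^2|\xi|^2}.
\]
The two convolutions in the statement add up to $f\star\eta_{1/K}$. The kernel $\psi^0$ is a fixed Schwartz function of integral one, dilated by $\rho$. So $g_0=f+o(F)$ by \eqref{eq:slow}.

A derivative of $u^r$ of order $\lceil s\rceil-1$ is a sum of terms consisting of $u^{r-i}$, with $i<\lceil s\rceil$, times a product of derivatives of $u$. On the ball of radius $K^{-2/3}$ about $x$, its H\"older constant is therefore at most $CF(x)^{1-\lceil s\rceil/r}\leq CF(x)^{3/4}$. The Taylor remainder of $f$ at $x$ is thus at most $CF(x)^{3/4}|y|^s$ for $|y|\leq K^{-2/3}$, and at most $C|y|^s$ everywhere. All moments of $\eta$ of positive order vanish, whence $|f-f\star\eta_{1/K}|\leq C\eps F^{3/4}\leq C\eps F^{1/2}$.

All moments of $\psi$ vanish, including its integral. The function $\hat\psi$ is supported in $\{|\xi|\leq K\}$, where $e^{\sigma^2|\xi|^2}\leq L$, and its derivatives of order $j$ are at most $C_jL\rho^j$. Hence $|\psi(y)|\leq C_jLK^d(1+|y|/\rho)^{-j}$ for all $j$. It follows that $|g|\leq CL(K\rho)^d\rho^sF^{3/4}=C\eps L^{a-1}F^{3/4}$, which suffices because $F$ is bounded.
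\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

The construction has four steps:
\begin{enumerate}
\item We represent the fine-scale term of Lemma~\ref{lem:split} by needles, separately on small cubes.
\item We add a few round Gaussians to turn the $L^1$-bound into a pointwise bound.
\item We exchange the negative components for positive ones, at the expense of the coarse term.
\item We discretize the coarse term and normalize.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set $A=5d+3a+1$, $\kappa=s'/(2d+2)$ and $\delta=K^{\kappa-1}$.

\emph{Step 1.} Partition $\R^d$ into cubes of side $\delta$. Call a cube \emph{active} if $F\geq L^{-4a}$ at one of its points, and let $\Omega$ be the union of the active cubes. By \eqref{eq:slow}, the $3K^{-2/3}$-neighborhood of $\Omega$ lies in
\[
\Omega'=\{F\geq\tfrac12L^{-4a}\}\subset Q.
\]
Off $\Omega$ we have $|g|\leq\eps F^{1/2}$. We may therefore replace $g$ by $g\mathbf1_\Omega$ in Lemma~\ref{lem:split}.

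Rescale each active cube to $Q$ and apply Proposition~\ref{prop:core} to the restriction of $g/(\eps L^a)$, with width $\sigma/\delta\geq K^{-\kappa}$. Note that $\log(\delta/\sigma)\asymp L$. Scale back and sum over the at most $\delta^{-d}$ active cubes. This gives Gaussian sums $\nu^+$ and $\nu^-$ of lengths $CK^d(\log L)/L$ and $CK^dL^{-A}$, and a linear combination $\Psi$ of rescaled copies of $\chi$, such that
\[
e:=(g\mathbf1_\Omega+\Psi-\nu^++\nu^-)\star\gamma_\sigma\qquad\text{satisfies}\qquad\|e\|_{L^1}\leq C\eps L^{a-A}.
\]
In the coordinates of its own cube, each smoothed needle is at most $K^{\kappa d}e^{-|x-\mu|^2/4}$. The mass bound in Proposition~\ref{prop:core} therefore yields
\begin{equation}\label{eq:sup}
|\Psi|+\nu^\pm\star\gamma_\sigma+|e|\leq C\eps L^aK^{\kappa(d+1)}\leq K^{-s/3},\qquad\operatorname{Lip}(\Psi)\leq C\eps L^aK^{\kappa/2}/\delta.
\end{equation}
The functions on the left of the first inequality are negligible at distance more than $K^{-2/3}$ from $\Omega$.

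\emph{Step 2.} Let $h=1/(KL)$. By averaging, some translate $\Gamma$ of $h\Z^d$ satisfies $h^d\sum_{z\in\Gamma}|e(z)|\leq\|e\|_{L^1}$. Let $\omega=\omega^+-\omega^-$ put mass $h^de(z)$ at those $z\in\Gamma$ where $|e(z)|>\eps F(z)^{1/2}$. Lemma~\ref{lem:quad} gives
\[
e\star\gamma_\sigma=\omega\star\gamma_\sigma+O(\eps F^{1/2}).
\]
The atoms of $\omega$ lie within $K^{-2/3}$ of $\Omega$, where $F^{1/2}\geq\frac12L^{-2a}$. So there are at most $CK^dL^{d+3a-A}$ of them.

The difference between $\Psi\star\gamma_\sigma\star\gamma_\sigma$ and $\Psi\star\gamma_\rho\star\gamma_\rho$ is at most $C\rho\operatorname{Lip}(\Psi)\leq C\eps L^{a+2}K^{-\kappa/2}$, and it is negligible off $\Omega'$. It is thus $O(\eps F^{1/2})$. With $\zeta^\pm=\nu^\pm\star\gamma_\sigma+\omega^\pm$ we conclude that
\begin{equation}\label{eq:signed}
f=(g_0-\Psi)\star\gamma_\rho\star\gamma_\rho+(\zeta^+-\zeta^-)\star\gamma_\sigma+O(\eps F^{1/2}).
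\end{equation}
The Gaussian sums $\zeta^+$ and $\zeta^-$ have lengths $CK^d(\log L)/L$ and $CK^dL^{-4d-1}$.

\emph{Step 3.} Apply Lemma~\ref{lem:quad} to $\gamma_{\sqrt2\rho}\star\gamma_\sigma$ on the lattice $h\Z^d$. The nodes with $|z|>L\rho$ contribute a negligible amount. The node $z=0$ has weight $1/P$, where $P=(4\pi)^{d/2}L^{3d}$. Isolating this node gives, up to a negligible error,
\[
-\gamma_\sigma=\Xi\star\gamma_\sigma-P\,\gamma_\sigma\star\gamma_\rho\star\gamma_\rho,
\]
where $\Xi$ is a positive measure with at most $CL^{4d}$ atoms. Substituting in \eqref{eq:signed}, we get
\[
f=g_1\star\gamma_\rho\star\gamma_\rho+(\zeta^++\zeta^-\star\Xi)\star\gamma_\sigma+O(\eps F^{1/2}),\qquad g_1=g_0-\Psi-P\,\zeta^-\star\gamma_\sigma.
\]
The middle term is a nonnegative combination of $CK^d(\log L)/L$ Gaussian densities. By \eqref{eq:sup}, the function $|\Psi|+P\zeta^-\star\gamma_\sigma$ is at most $CPK^{-s/3}$, and it is negligible off $\Omega'$. Hence $g_1=f+o(F)$. In particular, $g_1\geq-\eps^2$ and $|g_1|\leq2F$.

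\emph{Step 4.} Discretize $g_1\star\gamma_\rho\star\gamma_\rho$ by Lemma~\ref{lem:quad} with mesh $\rho/L=L/K$. Discard the nodes with negative weight and the nodes outside $Q$, where $F=\eps^2$. This costs $O(\eps^2)$ and leaves $C(K/L)^d$ nodes.

We now have a nonnegative combination $p_0$ of $CK^d(\log L)/L$ Gaussian densities with $|f-p_0|\leq C\eps F^{1/2}$. Its components have means in $[-1,2]^d$ and covariances $\preceq K^{-1}I$, so its mass outside $[-2,3]^d$ is negligible. Thus $p_0+\eps^2\gamma$ has integral $1+O(\eps)$. Its normalization $p$ satisfies
\begin{equation}\label{eq:final}
|f-p|\leq C\eps F^{1/2}\ \text{ on }\R^d,\qquad p\geq cF\ \text{ on }Q,\qquad\int_{\R^d\setminus Q}p\leq C\eps^2.
\end{equation}
The lower bound comes from $p_0$ where $F/\eps^2$ exceeds a large constant, and from $\eps^2\gamma$ elsewhere.

By \eqref{eq:final}, $\|f-p\|_{L^q}\leq C\eps$ for $q=1$ and $q=\infty$, hence for all $q$. From $\log x\leq x-1$ we also obtain
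\[
\KL(f\|p)\leq\int_Q\frac{(f-p)^2}p+\int_{\R^d\setminus Q}p\leq C\eps^2.
\]
For large $N$, take $K^d=cN\log N/\log\log N$ with $c$ so small that $p$ has at most $N$ components. For the finitely many remaining $N$, take $p=\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} and the Corollaries}

Fix a density $f_*=u_*^r$, where $u_*\geq0$ is smooth, supported in $Q$, and equal to a positive constant on $[\frac14,\frac34]^d$. Divide that cube into $M=k^d$ equal cubes with centers $x_1,\dots,x_M$. Fix a smooth $\psi$ supported in $(-\frac14,\frac14)^d$ with $\int\psi=0$ and $|\psi|\leq1=\psi(0)$. For $\omega\in\{\pm1\}^M$ put
\[
f_\omega=f_*+k^{-s}\sum_{i=1}^M\omega_i\,\psi\big(k(\cdot-x_i)\big).
\]
The perturbation is bounded in $C^s$, is supported where $f_*$ is a positive constant, and tends to zero uniformly. For large $k$ we therefore have $\|f_\omega^{1/r}\|_{C^s}\leq B_0(d,s,r)$, so $f_\omega\in\cF$. By monotonicity it suffices to consider large $N$.

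\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
By the Varshamov-Gilbert bound there are at least $e^{M/8}$ sign vectors at mutual Hamming distance at least $M/4$. For two of them, the function $\phi=\frac12k^s(f_\omega-f_{\omega'})$ satisfies
\[
|\phi|\leq1,\qquad\operatorname{Lip}(\phi)\leq Ck,\qquad\int\phi\,(f_\omega-f_{\omega'})\geq c_1k^{-s}.
\]
Let $\Pi$ be the nearest-point projection onto $Q$, and let $Z$ have density $\varphi$. Since $\phi\circ\Pi=\phi$, we have $\int\phi\,\varphi_{\mu,S}=\E\phi(\Pi(\mu+SZ))$.

A class of $[0,1]$-valued functions of pseudo-dimension $n$ has an $\eta$-net of size at most $(C/\eta)^{2n}$ in $L^1$ of any probability measure \cite[Theorem 6]{Hau92}. The coordinates of the maps $z\mapsto\Pi(\mu+Sz)$ are clipped affine functions, which have pseudo-dimension at most $d+1$. With $\eta=k^{-s-2}$, these maps therefore have an $\eta$-net in $L^1(\varphi)$ of size $k^C$, where $C$ does not depend on $\varphi$.

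Encode a mixture by a nearest net point for each component and by its weights rounded to multiples of $\eta/N$. There are at most $(kN)^{CN}$ codes, and two mixtures with the same code satisfy $|\int\phi\,(p-p')|\leq Ck^{-s-1}$. Take $k=\lceil(\Lambda N\log N)^{1/d}\rceil$ with a large constant $\Lambda$, so that there are fewer than $e^{M/8}$ codes. If every $f_\omega$ were within $c_1k^{-s}/3$ of a mixture in $L^1$, two of the separated sign vectors would share a code. This would give $c_1k^{-s}\leq\frac23c_1k^{-s}+Ck^{-s-1}$, which is false for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Take $k=\lceil(\Lambda N\log\log N)^{1/d}\rceil$. Suppose that for every $\omega$ there is a $p\in\cM$ with $\|f_\omega-p\|_{L^1}\leq c_2k^{-s}$, where $c_2$ is a small constant. Delete the components that put more than half of their mass outside $Q$. Their total weight is at most $2c_2k^{-s}$. The remaining sum $p'$ has means in $Q$ and covariances $\preceq CI$.

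The function $k^s(f_\omega-f_*)$ is $Ck$-Lipschitz. We can therefore fix $\tau=c_3/k$ so that $\omega_i\big((f_\omega-f_*)\star\gamma_\tau\big)(x_i)\geq\frac34k^{-s}$ for all $i$. Since $\sum_i\gamma_\tau(\cdot-x_i)\leq CM$, Markov's inequality shows that, for small $c_2$,
\begin{equation}\label{eq:signs}
\omega_i\big((p'-f_*)\star\gamma_\tau\big)(x_i)\geq\tfrac12k^{-s}\qquad\text{for all but at most $M/10$ indices }i.
\end{equation}
Write $p'\star\gamma_\tau=\sum_{j\leq N}b_je^{-U_j}$, where $U_j(x)=\frac12\ip{x-\mu_j,\Sigma_j^{-1}(x-\mu_j)}$, $\tau^2I\preceq\Sigma_j\preceq CI$, $b_j\geq0$ and $\sum b_j\leq Ck^d$.

There is a family $\mathcal U$ of at most $CM(\log k)^d$ quadratic functions such that every possible $U_j$ satisfies $1+U_j\asymp1+U$ on $\R^d$ for some $U\in\mathcal U$. To see this, round the principal standard deviations to powers of two $a_1,\dots,a_d$, for which there are $C(\log k)^d$ choices. In the diagonal case, round the mean to the lattice $\prod_la_l\Z$. This leaves $C/\prod_la_l\leq CM$ possibilities. In the plane, with $a_1\leq a_2$, round the angle to a multiple of $a_1/a_2$ and the mean to the correspondingly rotated lattice $a_1\Z\times a_2\Z$. This leaves $C(a_2/a_1)/(a_1a_2)\leq CM$ possibilities. Each rounding changes $1+U_j$ by a bounded factor.

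After reordering the components, there are at most $\binom{|\mathcal U|+N}N$ choices for their representatives. Fix one. If the representative $U$ of $U_j$ has $U(x_i)>C_2\log k$, replace $e^{-U_j(x_i)}$ by zero. Otherwise $U_j(x_i)\leq C\log k$, and we replace the exponential by its Taylor polynomial of degree $\lceil C_3\log k\rceil$. For suitable $C_2$ and $C_3$, each replacement has error at most $k^{-s-d-1}$. Up to $O(k^{-s-1})$, the $M$ values $((p'-f_*)\star\gamma_\tau)(x_i)$ are thus polynomials of degree $O(\log k)$ in $O(N)$ variables, namely the $b_j$ and the coefficients of the $U_j$. Adding one more variable as a small common shift makes all the values nonzero.

Warren's theorem \cite[Theorem 3]{War68} states that $M$ real polynomials of degree at most $l$ in $n\leq M$ variables have at most $(4elM/n)^n$ strict sign patterns. For large $N$ we have $M/N\leq\log N$. Over all choices of representatives there are then at most $(\log N)^{CN}$ patterns, with $C$ independent of $\Lambda$. By \eqref{eq:signs}, every $\omega$ is within Hamming distance $M/10$ of one of them, and such a ball has at most $2^{M/2}$ points. Hence $2^{M/2}\leq(\log N)^{CN}$, which is false for large $\Lambda$.
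\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dbn}]
The lower bounds are Theorem~\ref{thm:lower} with $N=2^m$. For the upper bound we may assume that $m$ is large. Apply Lemma~\ref{lem:weights} with $A=3+4s/d$ to the mixture with $N=\lfloor c2^m\rfloor$ components constructed for Theorem~\ref{thm:upper}, and let the state $h$ emit component $\iota(h)$. Every component is bounded by $K^d\leq2^{2m}$. The visible density therefore differs from the mixture by at most $K^d2^{-Am}=o(\eps^2)$ in both $L^1$ and $L^\infty$. So it also satisfies \eqref{eq:final}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:signed}]
After an affine change of variables it suffices to approximate $g$ on $[\frac13,\frac23]^d$, and we may assume $N\geq6$. Let $\phi$ be a smooth function that equals one on that cube and is supported in $[\frac14,\frac34]^d$. For a small constant $c$, both $f_*$ and the normalization of $f_*+c\phi g$ belong to $\cF$ with a fixed $B$. Approximate each with $\lfloor N/2\rfloor$ components by Theorem~\ref{thm:upper}, undo the normalization, subtract, and divide by $c$.
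\end{proof}

\section{Conclusion}

In dimension $d\geq3$, the worst-case error of $N$-component Gaussian mixtures on $\cF$ is $N^{-s/d}(\log N)^{-s/d+o(1)}$. No other parental density improves either exponent, and deep belief networks with hidden layers of sizes $m$ and $m+1$ attain this rate with $N\asymp2^m$. For Gaussians, the full logarithmic gain requires both a third dimension and conditionally correlated visible units.

A factor $(\log\log N)^{s/d}$ still separates our upper and lower bounds, and we do not know which is sharp. We also leave open whether Gaussian mixtures gain an iterated logarithm in the plane. Finally, the approximating mixture comes from an optimal coupling, so the proof gives no efficient algorithm. It would be interesting to know whether a practical fitting procedure can realize the gain.

\end{document}
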